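\documentclass[conference]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\e}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Adaptive Stochastic Mirror Descent: \\ a Counterexample and a Short Proof \\ of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayandina's convergence theorem for adaptive stochastic Mirror Descent (MD) with a functional constraint is false as stated. We give counterexamples and a short proof of a corrected theorem for the same algorithm. A weighted variant of the algorithm is shown to attain the accuracy originally claimed, given a bound on the subgradients. Its complexity has an extra logarithmic factor and an additive term that no method can avoid.
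\end{abstract}

\section{Introduction}

A convex problem with a functional constraint can be solved by switching between subgradients of the objective and of the constraint \cite{Polyak}. This idea combines with Mirror Descent \cite{NY}, \cite{BT} and with stochastic oracles \cite{LZ}. Bayandina \cite{Bay} proposed a version whose stepsizes and stopping rule use only the observed subgradient norms. Theorem~1 of \cite{Bay} asserts that the output is $\e$-feasible and $\e$-optimal in expectation. The assertion reappears, for bounded subgradients, in \cite[Theorem~6]{BDGST} and \cite[Theorems~1 and~2]{Alk}.

Our aim was a simpler proof of that theorem at full strength. \emph{No proof exists, because the statement is false}, even for a linear function on an interval. We prove two corrections instead. Theorem~\ref{th1} keeps the algorithm and the constants, but weights each run by the number of points it averages. Its proof is one telescoping sum followed by optional stopping. It needs no inductive lemma, summation by parts or conditioning on index sets. Theorem~\ref{th2} keeps the original accuracy guarantee and modifies the algorithm.

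The basic tools are known. The telescoping sum is a compressed form of the AdaGrad estimate \cite{MS}, \cite{DHS}, also used in \cite{Bay}, and the stopping argument is Wald's \cite{Wald}. Expectations of unnormalized sums over feasible iterates appear in \cite{GL} for strongly convex problems. Our modified stopping rule is a weighted form of the rule in \cite{Titov}, which fixes the number of steps on the objective. Weighted gradients are fed to AdaGrad in \cite{Levy}, and moving averages of squared gradients are familiar from \cite{Adam}. Guarantees in probability are a separate matter; see \cite{BDGST} and, for data-dependent stopping without functional constraints, \cite{AJ}.

Section II fixes the setting. Section III contains a counterexample and both theorems. Section IV explains why the corrections are needed.

\section{Preliminaries and Problem Statement}

We work in the setting of \cite{Bay}. The set $\X$ is closed and convex in a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The functions $f,g:\X\to\mathbb{R}$ are convex and subdifferentiable. The point $x_*$ solves
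$$\min\{f(x): x\in\X,\ g(x)\le 0\},$$
and $f_*=f(x_*)$. The target accuracy is $\e>0$.

Let $\xi^1,\xi^2,\dots$ be i.i.d.\ and let $\F_k=\sigma(\xi^1,\dots,\xi^k)$. At an $\F_{k-1}$-measurable point $x^k$ the oracle supplies $g(x^k)$ and integrable vectors $\nabla f(x^k,\xi^k)$, $\nabla g(x^k,\xi^k)$. Their conditional means given $\F_{k-1}$ lie in $\partial f(x^k)$ and $\partial g(x^k)$, respectively.

Fix a continuously differentiable, $1$-strongly convex function $d$ on $\X$ and put
\begin{align*}
V(x,u)&=d(u)-d(x)-\langle d'(x),u-x\rangle,\\
\mathrm{Mirr}_x(y)&=\arg\min_{u\in\X}\{\langle y,u\rangle+V(x,u)\}.
\end{align*}
A number $R>0$ with $V\le R^2$ is known, so that
$$\tfrac12\|x-u\|^2\le V(x,u)\le R^2,\qquad x,u\in\X.$$
In particular, $\X$ is bounded and $f$ is bounded below.

Call step $k$ \emph{productive} if $g(x^k)\le\e$. Define
$$(G_k,r_k)=\begin{cases}
\big(\nabla f(x^k,\xi^k),\,f(x^k)-f_*\big),& g(x^k)\le\e,\\
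\big(\nabla g(x^k,\xi^k),\,g(x^k)\big),& g(x^k)>\e,
\end{cases}$$
and $M_k=\|G_k\|_*$. Since $g(x_*)\le0$, in both cases
\begin{equation}\label{sub}
r_k\le\EE\big[\langle G_k,x^k-x_*\rangle\,\big|\,\F_{k-1}\big].
\end{equation}

\section{Stochastic Mirror Descent}

Both algorithms start at $x^1=\arg\min_{\X}d$ and make the steps
\begin{equation}\label{step}
x^{k+1}=\mathrm{Mirr}_{x^k}\Big(\frac{Rw_kG_k}{s_k}\Big),\quad
s_k=\Big(\sum_{i\le k}w_i^2M_i^2\Big)^{1/2}.
\end{equation}
Here $s_0=0$, and $x^{k+1}=x^k$ if $s_k=0$. Each weight $w_k\ge0$ is bounded and $\F_{k-1}$-measurable. The method of \cite{Bay} has unit weights.

\begin{algorithm}[H]
\caption{Adaptive stochastic MD \cite{Bay}}\label{alg1}
\begin{algorithmic}[1]
\State $I\gets\emptyset$, $k\gets0$
\Repeat
  \State $k\gets k+1$
  \State if $g(x^k)\le\e$, add $k$ to $I$
  \State make step (\ref{step}) with $w_k=1$
\Until{$2Rs_k\le\e k$}
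\State \Return $\bar x=|I|^{-1}\sum_{i\in I}x^i$
\end{algorithmic}
\end{algorithm}

Write $N$ for the number of steps, $N_I=|I|$ and $M^2=N^{-1}\sum_{k\le N}M_k^2$. The assertions of \cite[Theorem~1]{Bay} are
\begin{gather}
\EE f(\bar x)-f_*\le\e,\qquad g(\bar x)\le\e,\label{claim}\\
\EE N=\EE\big\lceil 4M^2R^2/\e^2\big\rceil.\label{claimN}
\end{gather}

\begin{proposition}\label{false}
For every $\e<1/2$ there is a problem with $0<M_k\le2$ on which Algorithm~\ref{alg1} violates (\ref{claim}).
\end{proposition}
\begin{IEEEproof}
Take $\X=[0,1]$, $d(x)=x^2/2$, $R=1$, $f(x)=1-x$ and $g\equiv-1$. Let $\nabla f(x,\xi)$ equal $-\e/2$ or $-2+\e/2$ with equal probabilities; its mean is $-1$. With probability $1/2$ we have $2Rs_1=\e$. The algorithm then returns $x^1=0$, whose error is $1$. The error is never negative, so $\EE f(\bar x)-f_*\ge1/2>\e$.
\end{IEEEproof}

The argument in \cite{Bay} fails at its equation (17), which treats the noise of step $k$ as centered given $I$. The set $I$ depends on that noise. In the example, the event $I=\{1\}$ determines $G_1$. The following lemma conditions only on the past.

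\begin{lemma}\label{main}
For the steps (\ref{step}) and any bounded stopping time $T$,
$$\EE\sum_{k\le T}w_kr_k\le 2R\,\EE s_T.$$
\end{lemma}
\begin{IEEEproof}
Put $V_k=V(x^k,x_*)$. Suppose $s_k>0$ and let $y=Rw_kG_k/s_k$. The optimality condition for $x^{k+1}$ gives
\begin{align*}
\langle y,x^{k+1}-x_*\rangle
&\le\langle d'(x^{k+1})-d'(x^k),x_*-x^{k+1}\rangle\\
&=V_k-V_{k+1}-V(x^k,x^{k+1}).
\end{align*}
Add $\langle y,x^k-x^{k+1}\rangle\le\frac12\|y\|_*^2+V(x^k,x^{k+1})$ and multiply by $s_k/R$. Using $V_k\le R^2$ and $s_{k-1}\le s_k$, we get
\begin{align*}
&w_k\langle G_k,x^k-x_*\rangle
\le\frac{s_k(V_k-V_{k+1})}{R}+R\,\frac{s_k^2-s_{k-1}^2}{2s_k}\\
&\qquad\le\frac{s_{k-1}V_k-s_kV_{k+1}}{R}+2R(s_k-s_{k-1}).
\end{align*}
The final bound also holds if $s_k=0$. It telescopes to
$$\sum_{k\le T}w_k\langle G_k,x^k-x_*\rangle\le2Rs_T.$$
Now take expectations and apply (\ref{sub}), noting that $w_k\mathbf 1_{\{k\le T\}}$ is $\F_{k-1}$-measurable.
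\end{IEEEproof}

The next theorem assumes only that the expected number of steps is finite. This is automatic if $M_k\le L$ for a constant $L>0$, since then $N\le\lceil4L^2R^2/\e^2\rceil$.

\begin{theorem}\label{th1}
If $\EE N<\infty$ in Algorithm~\ref{alg1}, then $\EE N_I>0$ and
\begin{equation}\label{biased}
\frac{\EE[N_If(\bar x)]}{\EE N_I}-f_*\le\e,
\end{equation}
where $N_If(\bar x)$ means $0$ if $I=\emptyset$. Moreover, $g(\bar x)\le\e$ whenever $I\ne\emptyset$, and almost surely
\begin{equation}\label{count}
N-1\le\big\lceil4M^2R^2/\e^2\big\rceil\le N.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For $T=\min\{N,m\}$, Lemma~\ref{main} and the stopping rule give $\EE\sum_{k\le T}r_k\le2R\,\EE s_N\le\e\,\EE N$. These sums are at least $-(f_*-\inf f)N$, so Fatou's lemma applies as $m\to\infty$:
$$\EE\sum_{k\le N}(r_k-\e)\le0.$$
The terms with $k\notin I$ are strictly positive, so $I$ cannot be empty almost surely. Dropping these terms and using the convexity of $f$ gives (\ref{biased}). The convexity of $g$ gives $g(\bar x)\le\e$.

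Finally, $\e(N-1)\le2Rs_{N-1}\le2Rs_N\le\e N$ and $s_N^2=NM^2$. Therefore
$$N-2<(N-1)^2/N\le4M^2R^2/\e^2\le N,$$
which is (\ref{count}).
\end{IEEEproof}

When $N_I$ is not random, for instance with an exact oracle, Theorem~\ref{th1} gives (\ref{claim}) itself. To obtain (\ref{claim}) in general, we stop when the productive steps have total weight exactly one. The weights are made proportional to one plus the weight already used, so that this happens quickly even if productive steps are rare.

Assume now that $M_k\le L$ for a known $L>0$, and put
$$c=32R^2/\e^2,\qquad \ell=\lceil6RL/\e\rceil,\qquad W_k=\sum_{i\le k}w_i.$$
The number $b_k$ below is a moving average of the values $\ell+cM_i^2$.

\begin{algorithm}[H]
\caption{Weighted adaptive stochastic MD}\label{alg2}
\begin{algorithmic}[1]
\State $I\gets\emptyset$, $k\gets0$, $b_1\gets\ell$
\Repeat
  \State $k\gets k+1$, \ $w_k\gets(1+W_{k-1})/b_k$
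  \If{$g(x^k)\le\e$}
    \State $w_k\gets\min\{w_k,\,1-\sum_{i\in I}w_i\}$
    \State add $k$ to $I$
  \EndIf
  \State make step (\ref{step})
  \State $b_{k+1}\gets b_k+(\ell+cM_k^2-b_k)/\ell$
\Until{$\sum_{i\in I}w_i=1$}
\State \Return $\bar x=\sum_{i\in I}w_ix^i$
\end{algorithmic}
\end{algorithm}

We define $N$ and $M$ as before. Two pathwise properties of the weights are needed.

\begin{lemma}\label{weights}
Let $B_m=1+\ell+\frac cm\sum_{k\le m}M_k^2$. In Algorithm~\ref{alg2}, for every integer $m$ with $1\le m\le N$,
$$2Rs_m\le\frac\e2(1+W_m),\qquad m\le B_m\ln(2+2W_m).$$
\end{lemma}
\begin{IEEEproof}
Averaging preserves $b_k\ge\ell$. Since $cM_k^2\le\ell^2$, also $b_{k+1}\le b_k+\ell\le2b_k$. Put $P_k=\prod_{i\le k}(1+1/b_i)$ and $v_k=P_{k-1}/b_k$, so that $P_k=1+v_1+\dots+v_k$. Only the last weight of a run can be reduced by the minimum. Hence $w_k=v_k$ for $k<m$, and $0\le w_m\le v_m\le2^m$.

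The update of $b_k$ reads
\begin{equation}\label{b}
cM_k^2=\ell(b_{k+1}-b_k-1)+b_k.
\end{equation}
Multiplying by $P_{k-1}/(b_kb_{k+1})\ge v_k^2/(2P_{k-1})$ gives
$$\frac{c\,v_k^2M_k^2}{2P_{k-1}}\le\ell(v_k-v_{k+1})+v_{k+1}.$$
As $\ell v_1=1$ and $\ell\ge1$, the right sides for $k\le j$ sum to at most $P_j$. Thus $c\sum_{k\le j}v_k^2M_k^2\le2P_j^2$ for $0\le j\le m$. The cases $j=m-1$ and $j=m$ are the first assertion with $w_m$ replaced by $0$ and by $v_m$. The assertion follows because $s_m$ is convex in $w_m$ and $W_m$ is affine in it.

Summing (\ref{b}) and using $b_{m+1}\ge b_1$ gives $\sum_{k\le m}(1+b_k)\le mB_m$. Since $2+2W_m\ge2P_{m-1}\ge P_m$, the Cauchy--Schwarz inequality yields
$$\ln(2+2W_m)\ge\ln P_m\ge\sum_{k\le m}\frac1{1+b_k}\ge\frac m{B_m},$$
which is the second assertion.
\end{IEEEproof}

The complexity bound involves the sensitivity of the optimal value,
$$\lambda=\e^{-1}\big(f_*-\inf\{f(x):x\in\X,\ g(x)\le\e\}\big).$$
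It is finite and nonnegative, and the algorithm does not use it.

\begin{theorem}\label{th2}
Algorithm~\ref{alg2} stops almost surely, and
$$\EE f(\bar x)-f_*\le\e,\qquad g(\bar x)\le\e.$$
With $B=1+\lceil6RL/\e\rceil+32M^2R^2/\e^2$ and $K=8+4\lambda$,
\begin{equation}\label{cost}
\EE[N/B]\le\ln K,\qquad \EE N\le\EE[B]\,\ln\big(K(1+\ell)\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $T=\min\{N,m\}$. Combine Lemmas~\ref{main} and~\ref{weights}, subtract $\e\,\EE W_T$, and drop the nonproductive terms:
\begin{equation}\label{key}
\EE\Big[\sum_{k\in I,\,k\le T}w_k(r_k-\e)+\frac\e2(W_T-1)\Big]\le0.
\end{equation}
The productive weights total at most one, so the sum is at least $-(1+\lambda)\e$. Hence $\EE W_T\le3+2\lambda$ for all $m$.

Put $\beta=1+\ell$, so that $\beta\le B_m\le\beta^2$. By Lemma~\ref{weights}, $W_m\to\infty$ on an infinite run. Monotone convergence therefore shows that $N<\infty$ almost surely and that $Z=2+2W_N$ has $\EE Z\le K$.

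By Fatou's lemma, (\ref{key}) holds for $T=N$. There $\sum_{k\in I}w_k=1\le W_N$, so $\EE\sum_{k\in I}w_kr_k\le\e$. The convexity of $f$ and $g$ gives both accuracy bounds.

Lemma~\ref{weights} also gives $N\le B\ln Z$, and Jensen's inequality proves the first part of (\ref{cost}). For the second, $\ln u\le u-1$ with $u=Z/(K\beta)$ gives
$$N\le B\ln(K\beta)+\beta(Z/K-1),$$
and the last term has nonpositive mean.
\end{IEEEproof}

\section{Remarks}

\textbf{Remark 1}. The other two qualifications in Theorem~\ref{th1} are also necessary. Take $\X$, $d$, $R$ as in Proposition~\ref{false}, and $\e=0.24$.

\emph{The set $I$ can be empty.} Let $f\equiv0$, with a fair random sign as its stochastic subgradient. Let $g(x)=(1-2x)/4$, with $\nabla g(x,\xi)=1$ with probability $1/4$ and $-1$ otherwise. Then $N=70$. With probability $4^{-70}$ all iterates equal $0$ and none is productive.

\emph{Equality (\ref{claimN}) can fail.} Let $f(x)=(1-x)^2/2$ and $g\equiv-1$, with an exact oracle. Then $M_1=1$ and $M_k=0$ for $k\ge2$. So $N=9$, whereas $\lceil4M^2R^2/\e^2\rceil=8$.

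\textbf{Remark 2}. Early stopping is not the only obstacle to (\ref{claim}). The claim fails for Algorithm~\ref{alg1} even when $x^1$ is feasible and $M_k=1$ for all $k$, so that $N$ is the fixed horizon of \cite[Remark~1]{Bay}.

Take $\X=[0,1]^2$, $d(x)=\|x\|_2^2/2$, $R=1$ and $\e=1/(64\sqrt m)$ for an integer $m\ge7$. Write $t$ for the first coordinate of $x$, and let
$$f=\max\{1/4-t,0\},\qquad g=4\e(t-1/4).$$
Thus $f\ge f_*=0$, and a step is productive exactly when $t\le1/2$. Let $\eta=\pm1/40$ with probabilities $(1\pm\theta)/2$, where $\theta=160\e$, so that $\EE\eta=4\e$. The first coordinate $a$ of the stochastic subgradient is defined as follows. For $f$, it is $-1$ if $t<1/4$ and $0$ otherwise. For $g$, it is $4\e$ if $t>7/8$ and $\eta$ otherwise. The second coordinate is $\sqrt{1-a^2}$ times an independent fair sign. The oracle is unbiased, $M_k=1$, the stepsizes are $k^{-1/2}$, and $N=2^{14}m$.

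We have $t_1=0$, $t_2=1$, and $t_k>1-8\e\sqrt m=7/8$ for $2\le k\le m$. Consider the event
$$A=\Big\{\max_{m<k\le N}\Big|\sum_{i=m+1}^k\frac{\eta_i}{\sqrt i}\Big|\le\frac18\Big\}.$$
On $A$ we have $I=\{1\}$. Otherwise, let $k>1$ be the next productive step and let $j<k$ be the last step with $t_j>7/8$. Then $j\ge m$ and $t_{j+1}>3/4$. No projection affects $t$ between these steps, so
$$t_k=t_{j+1}-\sum_{j<i<k}\eta_i/\sqrt i>3/4-1/4,$$
a contradiction. Hence the expected error is at least $\mathbb P(A)/4$.

Let $\mathbb Q$ be the law under which $\eta_1,\dots,\eta_N$ are independent with fair signs. Kolmogorov's maximal inequality gives
$$\mathbb Q(A^c)\le\frac{64}{1600}\ln 2^{14}<\frac12.$$
The density $d\mathbb Q/d\mathbb P$ has second moment $(1-\theta^2)^{-N}$ under $\mathbb P$. By the Cauchy--Schwarz inequality, $\mathbb P(A)\ge(1-\theta^2)^N/4$. Since $N\theta^2=320^2$ for every $m$, this bound has a positive, though tiny, limit as $m\to\infty$. So the expected error stays bounded away from zero while $\e\to0$.

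\textbf{Remark 3}. No method can dispense with information about the size of the subgradients, or with the term of order $RL/\e$ in Theorem~\ref{th2}. This follows from the familiar device of rare large gradients; compare \cite{CH}.

Take $\X$, $d$, $R$, $g$ as in Proposition~\ref{false}, and $L\ge4\e$. Let $f_+(x)=4\e x$ and $f_-(x)=4\e(1-x)$. The oracle for $f_\pm$ returns $\pm L$ with probability $p=4\e/L$ and $0$ otherwise. Suppose that a method, possibly randomized, makes $\nu$ calls when every subgradient it receives is zero, and that $\EE\nu<\infty$. As $f_++f_-=4\e$, its expected errors on the two problems sum to at least
$$4\e\,\EE(1-p)^\nu\ge4\e(1-p\,\EE\nu).$$
If both are at most $\e$, then $\EE\nu\ge L/(8\e)$. This is the cost of the method on $f\equiv0$ with an exact oracle, where $M=0$. Letting $L\to\infty$ shows that no method satisfies both (\ref{claim}) and (\ref{claimN}) under the assumptions of \cite{Bay} alone.

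\textbf{Remark 4}. If $\lambda_*\ge0$ is a Lagrange multiplier, that is, $f+\lambda_*g\ge f_*$ on $\X$, then $\lambda\le\lambda_*$. The first bound in (\ref{cost}) is then uniform in $\e$. If $f$ is $L$-Lipschitz, then $\lambda\le\sqrt2RL/\e$ whether or not a multiplier exists. In that case, for $\e\le RL$,
$$\EE N=O\Big(\Big(\frac{R^2\,\EE M^2}{\e^2}+\frac{RL}{\e}\Big)\ln\frac{2RL}{\e}\Big).$$
Thus the $\e^{-2}$ term depends on the observed norms, as intended in \cite{Bay}. We do not know whether the logarithm can be removed.

\section{Conclusion}

The theorem of \cite{Bay} cannot be proved as stated. Its algorithm satisfies the weighted guarantee (\ref{biased}), and its count of oracle calls is correct to within one. Fixing the total productive weight restores the unweighted guarantee and almost sure $\e$-feasibility, at the cost (\ref{cost}). Both results rest on the same telescoping inequality.

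\end{document}
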